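# Estimating Channel Properties is Almost as Hard as Process Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the number of queries needed to estimate several basic properties of an unknown quantum channel on $\mathbb C^d$. Estimating its diamond distance from the completely depolarizing channel to error $\varepsilon$ takes $\widetilde\Theta(d^4/\varepsilon^2)$ queries, as many as full process tomography. Deciding whether its entanglement-assisted capacity is below $0.01$ bits or above $100$ bits takes $\widetilde\Theta(d^4)$ queries. At Kraus rank $r$, estimating the Choi spectrum takes $\widetilde\Theta(r^2/\varepsilon^2)$ queries, and testing the rank takes $\widetilde\Theta(r^2/\varepsilon)$. The lower bounds hold against adaptive algorithms with unlimited quantum memory. Our main tool bounds the higher derivatives of the acceptance probability of any such algorithm, and is a noncommutative analogue of Fourier growth bounds for decision trees. We combine it with a non-Hermitian perturbation argument to show that the acceptance probability is nearly a low-degree polynomial in each Choi eigenvalue. Moment matching then gives all of the lower bounds.

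## 1 Introduction

A noisy quantum device is usually summarized by a few numbers. Its diamond distance from a model measures how well any experiment can tell the two apart. Its entanglement-assisted capacity is the rate at which it carries information when entanglement is free [BSST02]. Its Kraus rank is the dimension of the smallest environment that explains the noise, and the spectrum of its Choi state gives the weights of the corresponding error operators. All of these can be approximated through process tomography, which takes $\Theta(d^4/\varepsilon^2)$ queries for a general channel on $\mathbb C^d$ [MB25, CYZ25, CGO+26]. One would like to obtain a single number far more cheaply.

For states, Fanizza, O'Donnell and Wadhwa [FOW26] ruled out large savings of this kind. They proved that spectrum estimation, entropy estimation and rank testing need $d^{2-o(1)}$ copies, and the logarithmic factors for the first two tasks have since been found [Wan26, BST26, CGW26]. A state is a channel that ignores its input, so these results give lower bounds of about $d^2$ for channels. This is the square root of the cost of process tomography.

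The Choi state has dimension $d^2$, which suggests that $d^4$ is the answer. However, a query is more powerful than a copy of the Choi state. An algorithm can concentrate its inputs on a subspace, entangle them, and coherently feed outputs into later queries. Such strategies do give polynomial savings, for example in the precision of unitary tomography [HKOT23]. This leaves the following question.

> *Can coherent, adaptive queries reveal the spectrum, capacity or diamond distance of a channel much faster than they reveal the channel?*

We show that they cannot. We first fix the model.

**Definition 1.1.** An *$n$-query algorithm* interleaves $n$ uses of an unknown channel $\mathcal N$ with arbitrary quantum operations on an arbitrarily large finite-dimensional workspace, and then measures. It solves a task if it is correct with probability at least $2/3$ on every allowed channel.

Write $\rho_{\mathcal N}$ for the normalized Choi state, whose rank is the Kraus rank of $\mathcal N$. Write $C_E(\mathcal N)$ for the entanglement-assisted capacity in bits, $\mathrm d_\diamond(\mathcal N,\mathcal N')=\frac12\|\mathcal N-\mathcal N'\|_\diamond$ for the diamond distance, and $\mathcal D$ for the completely depolarizing channel. In the four theorems below, channels act on $\mathbb C^d$, and $d$ and $r$ are sufficiently large.

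**Theorem 1.2.** *For every fixed $\delta\in(0,1/2)$, it takes $\Omega_\delta(d^4/\log^{13}d)$ queries to distinguish between the following cases:*

- *(a) $\mathrm d_\diamond(\mathcal N,\mathcal D)\le\delta$ and $C_E(\mathcal N)\le\delta$;*
- *(b) $\mathrm d_\diamond(\mathcal N,\mathcal D)\ge1-\delta$, $C_E(\mathcal N)\ge1/\delta$, and $\mathcal N$ has Kraus rank at most $\delta d^2$.*

Thus, even deciding whether a channel is nearly useless costs almost as much as learning it. For the diamond distance, we also match the precision dependence of tomography.

**Theorem 1.3.** *For $0<\varepsilon\le1/3$, estimating $\mathrm d_\diamond(\mathcal N,\mathcal D)$ to additive error $\varepsilon$ requires $\Omega\big(d^4/(\varepsilon^2\log^{13}d)\big)$ queries.*

For the three spectral tasks of [FOW26], we obtain nearly tight bounds as a function of the Kraus rank. We state them for systems of qubits.

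**Theorem 1.4.** *Let $d$ be a power of two, let $r\le d^2$, and suppose $\mathcal N$ is promised to have Kraus rank at most $r$. Estimating the spectrum of $\rho_{\mathcal N}$ to sorted total variation error $\varepsilon\le1/3$ requires $\Omega\big(r^2/(\varepsilon^2\log^{13}r)\big)$ queries. Estimating its von Neumann entropy to any fixed additive error requires $\Omega(r^2/\log^{13}r)$ queries.*

**Theorem 1.5.** *Let $d$ be a power of two, $r\le d^2/10$ and $0<\varepsilon\le1/2$. It takes $\Omega\big(r^2/(\varepsilon\log^{13}r)\big)$ queries to decide whether $\mathcal N$ has Kraus rank at most $r$, or $\rho_{\mathcal N}$ has weight at least $\varepsilon$ outside its $r$ largest eigenvalues.*

The second case implies that $\mathcal N$ is $\varepsilon$-far from every channel of Kraus rank at most $r$, in both Choi trace distance and diamond distance. The lower bound therefore holds for those testing problems too.

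Weak Schur sampling on copies of $\rho_{\mathcal N}$ solves the three tasks of Theorems 1.4 and 1.5 with $O(r^2/\varepsilon^2)$, $O(r^2)$ and $O(r^2/\varepsilon)$ queries respectively [OW16, AISW20, OW21]. For these tasks, the choice of inputs and coherent feedback save at most a polylogarithmic factor.

### 1.1 Technical Overview

#### 1.1.1 From states to channels

The proof in [FOW26] computes two averaged states $\mathbb E\boldsymbol\rho^{\otimes n}$ exactly, after a tilt that handles trace normalization. Channels raise two obstacles. Normalization becomes a matrix constraint, and the state to be analyzed now depends on the algorithm.

Let $D=d^2$. We start from a $D\times D$ matrix with Haar-random eigenvectors. A constant fraction of its eigenvalues are pinned at $1$, and the rest are drawn independently from one of two laws with $O(\log D)$ matching moments. An affine correction turns this matrix into a channel. As in Wang's treatment of states [Wan26], we change one eigenvalue at a time. It then suffices to show that the averaged acceptance probability is nearly a polynomial of logarithmic degree in that eigenvalue.

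#### 1.1.2 Derivatives of adaptive algorithms

In a purified run, a perturbation of the channel acts on the environment registers. Its $j$th-order effect is a sum over $j$-subsets of the $n$ queries. Trace preservation makes this sum resemble an iterated martingale, so we expect size about $n^{j/2}$. For parallel queries the summands are orthogonal. For adaptive queries they need not be, because later inputs depend on earlier outputs.

We prove the bound $O(nj\log D)^{j/2}$ by induction on $j$. The key step replaces a noncommutative martingale by a bounded operator that acts almost identically on the state. The increments do not commute, and the state is neither tracial nor a product. We handle this by writing the martingale as the derivative of a time-ordered product of unitaries. An interpolation formula then approximates that derivative by a linear combination of unitaries.

#### 1.1.3 Moving one eigenvalue through many directions

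Applied directly to one eigenvalue, the derivative bound costs $\sqrt n$ per order, which is far too much. However, the averaged acceptance probability is a conjugation-invariant polynomial. We may therefore move the eigenvalue by *any* perturbation with the same effect on the characteristic polynomial, even a non-Hermitian one.

We use a perturbation that runs along a long path in the pinned eigenspace. Almost every index of every surviving term lies in that space, and each such index gains a factor of about $1/D$ under Haar averaging. Each order then costs only $\sqrt n\,\mathrm{polylog}(D)/D$.

### 1.2 Related Work

**Spectral properties of states.** The closest works are [FOW26] and [Wan26]. We use the twirling formula in the Jucys–Murphy form of the former. Our Theorem 3.2 is a channel counterpart of the master theorem of the latter. With input dimension one it gives lower bounds for states, with worse logarithmic factors than [Wan26].

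**Learning and testing channels.** Lower bounds for process tomography, such as [CGO+26], concern identifying a channel within a large packing and do not apply to two-outcome tests. Channel identity testing is studied in [FFGO23, RAS+24, GJD26]. Exact equality to $\mathcal D$ can be tested with $O(d^{3.5}/\varepsilon^2)$ queries even incoherently [FFGO23], so lower bounds for that problem cannot give Theorem 1.3. We know of no earlier nearly quartic lower bound for any of our tasks in the model of Definition 1.1.

**Derivative bounds.** At first order, our derivative bound is a form of the standard quantum limit for noisy channels [FI08, DM14]. Its classical analogue is the Fourier growth bound for decision trees [Tal20, SSW21]. The induction over levels follows the martingale approach of Girish, Tal and Wu [GTW21]. The interpolation formula is the classical one behind Bernstein's inequality [Boa54].

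### 1.3 Outlook

We have not optimized the power of the logarithm. For the diamond distance and the capacity, our bounds are nearly tight for general channels, but we do not determine the complexity under a low-rank promise. Our proof also uses that the algorithm never touches the environment. It does not cover sequential access to a Stinespring dilation.

### 1.4 Organization

Section 2 fixes notation. Section 3 builds the hard instances and deduces the main theorems from an indistinguishability theorem and a separation statement. Section 4 proves the derivative bound, Section 5 proves indistinguishability, and Section 6 proves the separations.

## 2 Preliminaries

We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector. Random variables are bold. For a linear map $\Gamma$ on matrices, $\|\Gamma\|_{\rm cb}$ is the least constant with $\|(\Gamma\otimes\mathrm{id})(G)\|\le\|\Gamma\|_{\rm cb}\|G\|$ for all $G$ and all auxiliary systems. It equals $\|\Gamma(\mathbb 1)\|$ when $\Gamma$ is completely positive.

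### 2.1 Channels and query algorithms

We allow unequal dimensions: the input is $A=\mathbb C^{d_1}$, the output is $B=\mathbb C^{d_2}$, and $D=d_1d_2\ge2$. Let $B'$ be a copy of $B$, let $\Phi$ be the maximally entangled state of $B'B$, and put $E=A\otimes B'$. For an operator $Y$ on $E$, define
$$\operatorname{tr}Y=\tfrac1D\operatorname{Tr}Y,\qquad Y_A=\tfrac1{d_2}\operatorname{Tr}_{B'}Y,\qquad Y_B=\tfrac1{d_1}\operatorname{Tr}_AY,$$
$$\mathcal N_Y(\rho)=\operatorname{Tr}_E\big[(Y\otimes\mathbb 1_B)(\rho\otimes\Phi)\big].$$
This map has normalized Choi operator $Y^{\mathsf T}/D$, and $\operatorname{Tr}\mathcal N_Y(\rho)=\operatorname{Tr}(Y_A\rho)$. Hence $\mathcal N_Z$ is a channel exactly when $Z\succeq0$ and $Z_A=\mathbb 1$. Also, $\mathcal N_{\mathbb 1}=\mathcal D$. Splitting a Hermitian $Y$ into positive and negative parts gives
$$\|\mathcal N_Y\|_\diamond\le\big\||Y|_A\big\|\le\|Y\|.\tag{1}$$

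A channel $\mathcal N_Z$ has the dilation $V_Z|\phi\rangle=(Z^{1/2}\otimes\mathbb 1_B)|\phi\rangle|\Phi\rangle$, with environment $E$. For $G$ acting on $E$,
$$V_Z^\dagger GV_Z=(Z^{1/2}GZ^{1/2})_A.\tag{2}$$

We may assume that an algorithm starts in a pure state, applies isometries between queries, and accepts according to a projector $\Pi$. Answer its $t$th query with $V_Z$ and a fresh environment $E_t$, and call the final vector $\Psi_Z$. The algorithm never acts on the $E_t$, so $\Psi_Z=(Z^{1/2})^{\otimes n}\Psi_{\mathbb 1}$ and
$$\Pr[\text{accept }\mathcal N_Z]=\langle\Psi_{\mathbb 1}|\Pi\otimes Z^{\otimes n}|\Psi_{\mathbb 1}\rangle.\tag{3}$$

### 2.2 Haar-random unitaries

**Lemma 2.1.** *Let $\mathbf U$ be Haar-random on $\mathbb C^R$ and let $1\le q\le R/2$. For every $G$ on $(\mathbb C^R)^{\otimes q}$,*
$$\big\|\mathbb E\,\mathbf U^{\otimes q}G\,\mathbf U^{\dagger\otimes q}\big\|\le(2q/R)^q\,\|G\|_1.$$

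*Proof.* By the Collins–Śniady formula [CS06] and the Jucys identity, as combined in [FOW26, Section 3], the average equals
$$\Big(\sum_{\pi\in S_q}\operatorname{Tr}(\pi^{-1}G)\,\pi\Big)\prod_{t=1}^q(R+J_t)^{-1},\qquad J_t=\sum_{i<t}(i\ t).$$
The sum has norm at most $q!\,\|G\|_1$, and $R+J_t\succeq R/2$. ∎

**Lemma 2.2.** *Let $d_2\ge10^4$, let $Y$ be Hermitian on $E$, and let $\mathbf U$ be Haar-random on $E$. Except with probability $2e^{-D/2000}$,*
$$\big\|(\mathbf UY\mathbf U^\dagger)_A-(\operatorname{tr}Y)\mathbb 1\big\|\le\|Y\|/\sqrt{d_2}.$$

*Proof.* Take $\|Y\|=1$. For a unit vector $\phi$, the function $U\mapsto\langle\phi|(UYU^\dagger)_A|\phi\rangle$ has mean $\operatorname{tr}Y$ and is $2/\sqrt{d_2}$-Lipschitz in Hilbert–Schmidt norm. An $L$-Lipschitz function deviates from its mean by $u$ with probability at most $2e^{-(D-2)u^2/(24L^2)}$ [Mec19, Theorem 5.17]. Set $u=1/(2\sqrt{d_2})$ and take a union bound over a $\frac14$-net of at most $9^{2d_1}$ unit vectors. The net controls the operator norm up to a factor of two. The failure probability is at most $2\cdot9^{2d_1}e^{-(D-2)/384}\le2e^{-D/2000}$. ∎

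## 3 Construction and Proofs of Main Results

Fix $\eta\in(0,1/10]$, put $c=1-\eta$, and fix a diagonal state $\sigma$ on $\mathbb C^{d_2}$. For an operator $X$ on $E$, define
$$Z(X)=cX+(\mathbb 1-cX_A)\otimes d_2\sigma,\qquad\mathcal M_X=\mathcal N_{Z(X)}.$$
Equivalently,
$$\mathcal M_X(\rho)=c\,\mathcal N_X(\rho)+\operatorname{Tr}[(\mathbb 1-cX_A)\rho]\,\sigma.\tag{4}$$
Call $X$ *admissible* if $X\succeq0$ and $\|X_A-\mathbb 1\|\le\eta/2$. In that case $\mathbb 1-cX_A\succeq\frac\eta2\mathbb 1$, and $\mathcal M_X$ is a channel.

**Definition 3.1.** Let $\nu$ be a law on $[0,\infty)$ with mean $1$, and let $R=\lceil\eta D\rceil$. Draw independent $\mathbf x_i\sim\nu$ and an independent Haar-random $\mathbf U$, and set
$$\mathbf X=\mathbf U\operatorname{diag}(\mathbf x_1,\dots,\mathbf x_{D-R},1,\dots,1)\,\mathbf U^\dagger.$$
The ensemble $\mathsf{Ch}(\nu)$ outputs $\mathcal M_{\mathbf X}$ if $\mathbf X$ is admissible, and $\mathcal D$ otherwise.

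The following general theorem is proved in Section 5.

**Theorem 3.2 (Moment matching for channels).** *There is an absolute constant $C$ with the following property. Let $M>0$ and $k=\lceil5\log D\rceil$. Let $\nu_0,\nu_1$ be laws on $[0,\infty)\cap[1-M,1+M]$ with mean $1$ and the same first $k$ moments. Suppose that*
$$d_2\ge C\Big(\frac{1+M}\eta\Big)^2\log D,\qquad n\le\frac{\eta^4D^2}{CM^2\log^9D}.\tag{5}$$
*Then the acceptance probabilities of any $n$-query algorithm on $\mathsf{Ch}(\nu_0)$ and $\mathsf{Ch}(\nu_1)$ differ by at most $7/D$.*

One pair of laws serves all of our applications. It uses the square nodes of Špalek's dual polynomial [Špa08] and the change of measure of Wu and Yang [WY16].

**Lemma 3.3.** *There is $\Lambda=\Lambda(\eta)\ge1$ such that, for every $k\ge1$, there are laws $\nu_0,\nu_1$ on $[0,\Lambda k^2]$ with mean $1$ and the same first $k$ moments, satisfying*
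$$\mathbb E_{\nu_0}|\mathbf x-1|\le\eta,\qquad\mathbb E_{\nu_0}[\mathbf x\log\mathbf x]\le\eta,\qquad\Pr\nolimits_{\nu_1}[\mathbf x\ne0]\le\eta.$$

*Proof.* Let $b=1/\eta$ and $\Lambda\ge2b$. On the $k+2$ nodes $1,b,\Lambda,4\Lambda,\dots,k^2\Lambda$, put $w(x)=\prod_{y\ne x}(y-x)^{-1}$, where $y$ ranges over the nodes. Up to a common sign these are divided-difference weights, so $\sum_xw(x)x^l=0$ for $0\le l\le k$.

Normalize the positive and negative parts of $w$ to probability laws $\mu_0$ and $\mu_1$. Set $\nu_e(x)=\mu_e(x)/x$ on the nodes, and put the remaining mass at $0$. Then $\mathbb E_{\nu_e}\mathbf x^{l+1}=\mathbb E_{\mu_e}\mathbf x^l$, which gives the claims about moments. Since $w(1)>0$, the law $\mu_1$ is supported on $[b,\infty)$. Hence $\Pr_{\nu_1}[\mathbf x\ne0]\le\eta$.

Since $w(b)<0$, we have $\mu_0(b)=0$. For $1\le i\le k$,
$$\prod_{l\in[k]\setminus\{i\}}|i^2-l^2|=\frac{(k-i)!\,(k+i)!}{2i^2}\ge\frac{k!^2}{2i^2}.$$
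Therefore
$$\mu_0(\Lambda i^2)\le\frac{|w(\Lambda i^2)|}{w(1)}\le\frac{b\Lambda^kk!^2}{(\Lambda i^2/2)^2\,\Lambda^{k-1}k!^2/(2i^2)}=\frac{8b}{\Lambda i^2}.$$
Now $\mathbb E_{\nu_0}|\mathbf x-1|=2\,\mathbb E_{\nu_0}(\mathbf x-1)_+\le2\sum_i\mu_0(\Lambda i^2)$, and $\mathbb E_{\nu_0}[\mathbf x\log\mathbf x]=\sum_i\mu_0(\Lambda i^2)\log(\Lambda i^2)$. Both tend to $0$ as $\Lambda\to\infty$, uniformly in $k$. ∎

### 3.1 Proofs of main results

Take $d_1=d_2=d$, and take the laws of Lemma 3.3 with $k=\lceil5\log D\rceil$. For $\kappa\in(0,1]$, let $\nu_e^\kappa$ be the law of $1+\kappa(\mathbf x-1)$ when $\mathbf x\sim\nu_e$. Draw $\boldsymbol{\mathcal M}_e\sim\mathsf{Ch}(\nu_e^\kappa)$.

Theorem 3.2 applies with $M=\kappa\Lambda k^2$ once $d$ is large in terms of $\eta$. Consequently, distinguishing $\boldsymbol{\mathcal M}_0$ from $\boldsymbol{\mathcal M}_1$ with advantage at least $1/4$ requires
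$$n=\Omega_\eta\Big(\frac{d^4}{\kappa^2\log^{13}d}\Big).\tag{6}$$

Let $\boldsymbol\rho_e$ be the Choi state of $\boldsymbol{\mathcal M}_e$. Put $\ell(\eta)=(1-2\eta)\log\frac1{3\eta}-1$, which tends to infinity as $\eta\to0$. The next proposition is proved in Section 6.

**Proposition 3.4 (Separation).** *For fixed $\eta$, each of the following holds with probability $1-o(1)$ as $d\to\infty$, uniformly in $\kappa$.*

1. *If $\sigma=|0\rangle\langle0|$ and $\kappa=1$, then $\mathrm d_\diamond(\boldsymbol{\mathcal M}_0,\mathcal D)\le2\eta$ and $C_E(\boldsymbol{\mathcal M}_0)\le4\eta$, while $\operatorname{rank}\boldsymbol\rho_1\le3\eta d^2$ and $C_E(\boldsymbol{\mathcal M}_1)\ge\ell(\eta)$.*
2. *If $\sigma=\mathbb 1/d$, then $\mathrm d_\diamond(\boldsymbol{\mathcal M}_0,\mathcal D)\le\kappa\eta$, while $\frac12\|\boldsymbol\rho_1-\mathbb 1/D\|_1\ge\kappa(1-3\eta)$.*
3. *If $\sigma=\mathbb 1/d$ and $\kappa=1$, then $S(\boldsymbol\rho_0)\ge\log D-4\eta$, while $S(\boldsymbol\rho_1)\le\log D-\ell(\eta)$.*

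Below we use that the diamond distance is at least the trace distance between Choi states.

*Proof of Theorem 1.2.* Choose $\eta$ with $4\eta\le\delta$ and $\ell(\eta)\ge1/\delta$. A Choi state of rank at most $\delta D$ has trace distance at least $1-\delta$ from $\mathbb 1/D$. By part 1, the two ensembles therefore satisfy (a) and (b) respectively, with probability $1-o(1)$. A correct algorithm distinguishes them with advantage $1/3-o(1)$, so (6) applies. ∎

*Proof of Theorem 1.3.* Use part 2 with $\eta=1/20$ and $\kappa=3\varepsilon$. The diamond distance from $\mathcal D$ is at most $0.15\varepsilon$ in one ensemble and at least $2.55\varepsilon$ in the other. An estimate with error $\varepsilon$ distinguishes them, so (6) applies. ∎

*Proof of Theorem 1.4.* Let $m$ be the largest power of two with $m^2\le r$. Build the ensembles in dimension $m$ and tensor them with the identity channel on $\mathbb C^{d/m}$. This preserves the nonzero Choi spectrum, and a query to the larger channel costs one query to the smaller.

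With the parameters of the previous proof, the sorted distance of the spectrum from the uniform distribution on $m^2$ points is either at most $0.15\varepsilon$ or at least $2.55\varepsilon$. So (6), in dimension $m>\sqrt r/2$, gives the first claim. For the entropy, use part 3 with $\ell(\eta)-4\eta$ larger than twice the allowed error. ∎

*Proof of Theorem 1.5.* Let $m$ be the smallest power of two with $m^2\ge10r$, so that $m\le d$ and $m^2<40r$. Use part 1 in dimension $m$ with $\eta=1/240$, and run the tester on
$$\big(2\varepsilon\,\boldsymbol{\mathcal M}_e+(1-2\varepsilon)\,\mathrm{id}_m\big)\otimes\mathrm{id}_{d/m}.$$
For $e=1$, the Kraus rank is at most $3\eta m^2+1\le r$. For $e=0$, the Choi state has weight at least $2\varepsilon(1-r/m^2-2\eta)\ge\varepsilon$ outside any $r$-dimensional subspace.

Simulate the mixture by tossing a coin for each of the $n$ queries. Abort if more than $200\varepsilon n$ of the coins call for $\boldsymbol{\mathcal M}_e$. By Markov's inequality this has probability at most $1/100$, so the advantage remains above $1/4$. Now (6) gives $200\varepsilon n=\Omega(r^2/\log^{13}r)$. ∎

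## 4 Derivatives of Adaptive Algorithms

Let $V:A\to E\otimes B$ be any isometry with $\dim E=D$. Let $\Psi$ be the final vector of a purified $n$-query algorithm whose queries are answered by $V$. Subscripts $t_1,\dots,t_j$ indicate that an operator acts on $E_{t_1},\dots,E_{t_j}$.

**Theorem 4.1.** *Let $\Gamma$ be a linear map on the operators on $E$ such that $V^\dagger\Gamma(G)V=0$ for all $G$. For every $j\ge1$ and every operator $H$ on $E^{\otimes j}$,*
$$\Big\|\sum_{1\le t_1<\dots<t_j\le n}\Gamma^{\otimes j}(H)_{t_1,\dots,t_j}\Psi\Big\|\le2\,(32\,nj\ln D)^{j/2}\,\|\Gamma\|_{\rm cb}^j\,\|H\|.$$

### 4.1 Useful lemmas

Let $\omega$ be the reduced state of $\Psi$ on $E_1\cdots E_n$. For operators on these registers and an auxiliary register $K$, put
$$\langle G,G'\rangle_\omega=\operatorname{Tr}[(\omega\otimes\mathbb 1_K)G^\dagger G'],\qquad\|G\|_\omega^2=\langle G,G\rangle_\omega.$$
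Multiplying on the left by a contraction does not increase this seminorm. When $K$ is trivial, $\|G\|_\omega=\|G\Psi\|$.

Call an operator *centered at $t$* if it is a finite sum $\sum_\alpha G_\alpha\otimes S_\alpha$, where $G_\alpha$ acts on $E_{<t}K$, and $S_\alpha$ acts on $E_t$ with $V^\dagger S_\alpha V=0$. These operators form a linear space. It is closed under adjoints, and under multiplication on either side by operators on $E_{<t}K$.

**Lemma 4.2.** *If $G$ is centered at $t$, then $\operatorname{Tr}[(\omega\otimes\mathbb 1)G]=0$. Operators centered at different times are orthogonal.*

*Proof.* The state of $E_{\le t}$ does not change after query $t$. If $\psi$ is the global vector just before that query, the trace equals
$$\sum_\alpha\langle\psi|\operatorname{Tr}_K(G_\alpha)\otimes V^\dagger S_\alpha V|\psi\rangle=0.$$
If $G$ and $G'$ are centered at $s$ and $t$ with $s<t$, then $G^\dagger G'$ is centered at $t$. This gives the second claim. ∎

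**Lemma 4.3 (Bounded approximation).** *Let $t\le n$ and $p\ge1$. For $s\le t$, let $h_s$ be centered at $s$, with $\|h_s\|\le1$. There is an operator $\Sigma$ on $E_{\le t}K$ with*
$$\|\Sigma\|\le4\sqrt{np},\qquad\Big\|\sum_{s\le t}h_s-\Sigma\Big\|_\omega\le5e^{-p}\sqrt{n\dim K}.$$

*Proof.* By separating real and imaginary parts, it suffices to treat Hermitian $h_s$ and obtain half of each bound. For $z\in\mathbb C$, define
$$W_s(z)=e^{izh_s/\sqrt n}\cdots e^{izh_1/\sqrt n},\qquad W_0=\mathbb 1,\qquad W=W_t.$$
The function $W$ is entire, it is unitary for real $z$, and $W'(0)=\frac i{\sqrt n}\sum_sh_s$.

Write $z=x+iy$ and $u=2y/\sqrt n$. Convexity gives $e^{-uh_s}\preceq\cosh u-h_s\sinh u$, so
$$W_s^\dagger W_s=W_{s-1}^\dagger e^{-uh_s}W_{s-1}\preceq(\cosh u)\,W_{s-1}^\dagger W_{s-1}-(\sinh u)\,W_{s-1}^\dagger h_sW_{s-1}.$$
The last term is centered at $s$. By Lemma 4.2, $\|W_s\|_\omega^2\le e^{u^2/2}\|W_{s-1}\|_\omega^2$. Iterating,
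$$\|W(x+iy)\|_\omega\le e^{y^2}\sqrt{\dim K}.\tag{7}$$

Put $\tau=2\sqrt p$. Integrate $W(z)/(z^2\cos\tau z)$ around the rectangle $|\operatorname{Im}z|\le\sqrt p$, $|\operatorname{Re}z|\le m\pi/\tau$, and let the integer $m$ tend to infinity. The vertical contributions vanish, because $W$ is bounded in the strip and $|\cos\tau z|\ge1$ on those sides. The poles are $0$ and the real points $z_l=(l+\frac12)\pi/\tau$. Their residues sum to $W'(0)-G$, where
$$G=\tau\sum_{l\in\mathbb Z}\frac{(-1)^l\,W(z_l)}{\pi^2(l+\frac12)^2}.$$
Each $W(z_l)$ is unitary and $\sum_l(l+\frac12)^{-2}=\pi^2$, so $\|G\|\le\tau$.

On the horizontal lines, $|\cos\tau z|\ge\sinh2p$. Hence (7) gives
$$\|W'(0)-G\|_\omega\le\frac1\pi\cdot\frac{e^p\sqrt{\dim K}}{\sinh2p}\int_{\mathbb R}\frac{dx}{x^2+p}=\frac{e^p\sqrt{\dim K}}{\sqrt p\,\sinh2p}\le\frac52e^{-p}\sqrt{\dim K}.$$
Take $\Sigma=-i\sqrt n\,G$. ∎

### 4.2 Proof of Theorem 4.1

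By scaling, assume $\|\Gamma\|_{\rm cb}\le1$ and $\|H\|\le1$. Introduce auxiliary copies $K_1,\dots,K_j$ of $E$. For $G$ on $E_{<s}K_i\cdots K_j$, let $\Gamma_{i\to s}(G)$ be the result of applying $\Gamma$ to $K_i$ and renaming that register $E_s$. It is centered at $s$, with auxiliary register $K_{i+1}\cdots K_j$, and
$$\|\Gamma_{i\to s}(G)\|\le\|G\|,\qquad\|\Gamma_{i\to s}(G)\|_\omega\le D\,\|G\|_\omega.\tag{8}$$
The first inequality is the definition of the cb norm. For the second, write $G=\sum_{a,b}G_{ab}\otimes|a\rangle\langle b|_{K_i}$, so that $\|G\|_\omega^2=\sum_{a,b}\|G_{ab}\|_\omega^2$. Each $\Gamma(|a\rangle\langle b|)$ is a contraction. Thus $\|\Gamma_{i\to s}(G)\|_\omega\le\sum_{a,b}\|G_{ab}\|_\omega$, and Cauchy–Schwarz gives (8).

For $0\le t\le n$, let $C_t^0=H$, acting on $K_1\cdots K_j$, and define
$$C_t^i=\sum_{s=1}^t\Gamma_{i\to s}(C_{s-1}^{i-1}).$$
We must bound $\|C_n^j\|_\omega$.

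Set $p=2j\ln D\ge1$ and $\beta=4\sqrt{np}$. We construct operators $\bar C_t^i$ on $E_{\le t}K_{i+1}\cdots K_j$ with $\|\bar C_t^i\|\le\beta^i$. Start with $\bar C_t^0=H$. Given level $i-1$, apply Lemma 4.3 to
$$h_s=\beta^{1-i}\,\Gamma_{i\to s}(\bar C_{s-1}^{i-1}),\qquad s\le t,$$
and set $\bar C_t^i=\beta^{i-1}\Sigma$.

Let $\delta_i=\max_t\|C_t^i-\bar C_t^i\|_\omega$. The errors $\Gamma_{i\to s}(C_{s-1}^{i-1}-\bar C_{s-1}^{i-1})$ are centered at distinct times, so they are orthogonal. By (8) and Lemma 4.3,
$$\delta_i\le\sqrt n\,D\,\delta_{i-1}+5e^{-p}\sqrt{nD^j}\,\beta^{i-1}.$$
Since $\beta\ge4\sqrt n$,
$$\frac{\delta_i}{\beta^i}\le D\,\frac{\delta_{i-1}}{\beta^{i-1}}+\frac54e^{-p}D^{j/2}.$$
As $\delta_0=0$, we obtain $\delta_j/\beta^j\le\frac54e^{-p}D^{3j/2}=\frac54D^{-j/2}<1$. No auxiliary register remains at level $j$, so $\|C_n^j\|_\omega\le\|\bar C_n^j\|+\delta_j\le2\beta^j$. ∎

### 4.3 Application to the hard family

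Fix an algorithm and put $f(X)=\langle\Psi_{\mathbb 1}|\Pi\otimes Z(X)^{\otimes n}|\Psi_{\mathbb 1}\rangle$. This is a polynomial in the entries of an arbitrary complex matrix $X$. By (3), it is the acceptance probability on $\mathcal M_X$ whenever $X$ is admissible.

**Corollary 4.4.** *Let $X$ be admissible and invertible. There are linear functionals $f_{X,j}$ such that $f(X+Y)=\sum_{j\ge0}f_{X,j}(Y^{\otimes j})$ for all $Y$, and for $j\ge1$,*
$$|f_{X,j}(H)|\le2\beta_j^j\,\big\|(X^{-1/2})^{\otimes j}H(X^{-1/2})^{\otimes j}\big\|,\qquad\beta_j=\frac{17}\eta\sqrt{nj\ln D}.$$

*Proof.* Let $Z=Z(X)\succeq cX\succ0$. For $Y=X^{1/2}GX^{1/2}$, define
$$\Gamma(G)=c\,Z^{-1/2}(Y-Y_A\otimes d_2\sigma)Z^{-1/2}.$$
Then $Z(X+Y)=Z^{1/2}(\mathbb 1+\Gamma(G))Z^{1/2}$, and $V_Z^\dagger\Gamma(G)V_Z=0$ by (2).

The map $\Gamma$ is a difference of two completely positive maps. Their values at $\mathbb 1$ have norms at most $1$ and $2/\eta$, because
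$$cX\preceq Z,\qquad cX_A\otimes d_2\sigma\preceq\tfrac2\eta(\mathbb 1-cX_A)\otimes d_2\sigma\preceq\tfrac2\eta Z.$$
Hence $\|\Gamma\|_{\rm cb}\le3/\eta$.

We have $f(X+Y)=\langle\Psi_Z|\Pi\otimes(\mathbb 1+\Gamma(G))^{\otimes n}|\Psi_Z\rangle$. Writing $H'=(X^{-1/2})^{\otimes j}H(X^{-1/2})^{\otimes j}$, we may therefore take
$$f_{X,j}(H)=\sum_{t_1<\dots<t_j}\langle\Psi_Z|\Pi\otimes\Gamma^{\otimes j}(H')_{t_1,\dots,t_j}|\Psi_Z\rangle.$$
The bound follows from Theorem 4.1 and $3\sqrt{32}<17$. ∎

## 5 Statistical Indistinguishability

Throughout this section we assume the hypotheses of Theorem 3.2, with $C$ large. In particular, (5) gives $R\ge\eta D\ge\sqrt{CD}\ge2k^2$. Let $\mathcal I=[-\min(1,M),M]$.

**Lemma 5.1.** *Let $X_0\succeq0$ satisfy $\|(X_0)_A-\mathbb 1\|\le\eta/4$ and act as the identity on a subspace $Q$ of dimension $R+1$. For a uniformly random unit vector $\mathbf v\in Q$, put*
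$$F(\theta)=\mathbb E\,f(X_0+\theta\,\mathbf v\mathbf v^\dagger).$$
*For $\theta\in\mathcal I$, all matrices in this average are admissible. Moreover, $F$ is within $3D^{-2}$ of a polynomial of degree less than $k$, uniformly on $\mathcal I$.*

We first deduce the theorem.

*Proof of Theorem 3.2.* Change the laws of $\mathbf x_1,\dots,\mathbf x_{D-R}$ from $\nu_0$ to $\nu_1$ one at a time. At step $i$, condition on the other $\mathbf x_l$ and on the corresponding columns $\mathbf u_l$ of $\mathbf U$. Put
$$\mathbf X_0=\mathbb 1+\sum_{l\ne i}(\mathbf x_l-1)\mathbf u_l\mathbf u_l^\dagger.$$
Then $\mathbf X=\mathbf X_0+(\mathbf x_i-1)\mathbf u_i\mathbf u_i^\dagger$. The vector $\mathbf u_i$ is uniform in the orthogonal complement $Q$ of the conditioned columns. This space has dimension $R+1$, and $\mathbf X_0$ is the identity on it.

By Hoeffding's inequality, $|\operatorname{tr}\mathbf X_0-1|\le\eta/8$ except with probability $2e^{-\eta^2D/(128M^2)}$. By Lemma 2.2 applied to $\mathbf X_0-\mathbb 1$,
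$$\|(\mathbf X_0)_A-(\operatorname{tr}\mathbf X_0)\mathbb 1\|\le M/\sqrt{d_2}\le\eta/8$$
except with probability $2e^{-D/2000}$. By (5), Lemma 5.1 therefore applies except with probability $D^{-2}$.

When it applies, the two conditional acceptance probabilities are $\mathbb E_{\nu_0}F(\mathbf x-1)$ and $\mathbb E_{\nu_1}F(\mathbf x-1)$. The moments match, so these differ by at most $6D^{-2}$. Each step thus changes the acceptance probability by at most $7D^{-2}$, and there are fewer than $D$ steps. ∎

### 5.1 Proof of Lemma 5.1

For $\theta\in\mathcal I$ and a unit vector $v\in Q$, we have $X_0+\theta vv^\dagger\succeq0$ and $\|\theta(vv^\dagger)_A\|\le M/d_2\le\eta/4$. This gives admissibility.

Fix $\theta\in\mathcal I$ with $1+\theta\ge D^{-4}$. We will prove
$$|F^{(k)}(\theta)|/k!\le3\,(4M)^{-k}.\tag{9}$$

**Step 1: a non-Hermitian perturbation.** For an operator $Y$ on $Q$, let $g(Y)=\mathbb E\,f(X_0+\mathbf UY\mathbf U^\dagger)$, with $\mathbf U$ Haar-random on $Q$. This polynomial is invariant under unitary conjugation. By Zariski density it is invariant under conjugation by $\mathrm{GL}(Q)$, so it depends only on the characteristic polynomial of $Y$.

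Choose an orthonormal basis $|0\rangle,\dots,|R\rangle$ of $Q$, and define
$$N=M\sum_{l=1}^{k-1}|l-1\rangle\langle l|,\qquad\langle u|=\sum_{l=0}^{k-1}(\theta/M)^{k-1-l}\langle l|,\qquad T=|k-1\rangle\langle u|.$$
The triangular matrix $\theta|0\rangle\langle0|+N$ has eigenvalues $\theta,0,\dots,0$, and $\langle u|$ is a left eigenvector with eigenvalue $\theta$. Adding $sT$ does not change its action on the invariant subspace $\ker\langle u|$. On the one-dimensional quotient, it adds $s\langle u|k-1\rangle=s$. Therefore
$$F(\theta+s)=g\big(\theta|0\rangle\langle0|+N+sT\big).\tag{10}$$

**Step 2: expansion around a channel.** Put $X_U=X_0+\theta\,U|0\rangle\langle0|U^\dagger$, which is admissible. Assume for now that $X_0$ is invertible, so that $X_U$ is too. Define
$$g_j(H)=\mathbb E\,f_{X_{\mathbf U},j}\big(\mathbf U^{\otimes j}H\mathbf U^{\dagger\otimes j}\big).$$
By (10), $F(\theta+s)=\sum_jg_j\big((N+sT)^{\otimes j}\big)$. With $\Theta=(\mathbb 1+\theta|0\rangle\langle0|)^{-1/2}$, Corollary 4.4 gives
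$$|g_j(H)|\le2\beta_j^j\,\|\Theta^{\otimes j}H\Theta^{\otimes j}\|.\tag{11}$$
By Haar invariance, $g_j$ is unchanged when $H$ is conjugated by $U'^{\otimes j}$, for any unitary $U'$ on $Q$ that commutes with $|0\rangle\langle0|$.

Expand $N$ and $T$ into matrix units. The coefficient of $s^k$ becomes a sum over *words*
$$H=|a_1\rangle\langle b_1|\otimes\cdots\otimes|a_j\rangle\langle b_j|$$
with $k$ letters from $T$ and $j-k$ letters from $N$. Each word contributes $g_j(H)$ times a coefficient of modulus at most $M^{j-k}$. There are at most $(2k)^j$ words of length $j$.

**Step 3: surviving words rarely use the index $0$.** Invariance under diagonal unitaries shows that $g_j(H)=0$ unless the lists $(a_i)$ and $(b_i)$ agree as multisets. Consider such a word, and let $z$ be the number of zeros in either list.

We have $\sum_i(a_i-b_i)=0$. A letter of $N$ contributes $-1$ to this sum, and a letter of $T$ contributes between $0$ and $k-1$. The only letter with $b_i=0$ is $|k-1\rangle\langle0|$, which comes from $T$ and contributes $k-1$. Hence $z\le k$ and $z(k-1)\le j-k\le k(k-1)$. It follows that
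$$k\le j\le k^2,\qquad z\le j/k.\tag{12}$$

**Step 4: averaging the other indices.** Let $q=j-z$, so $1\le q\le R/2$. For suitable permutations $\pi,\pi'$ of the tensor factors,
$$H=\pi\big(|0\rangle\langle0|^{\otimes z}\otimes G\big)\pi',$$
where $G$ is a matrix unit on $\operatorname{span}\{|1\rangle,\dots,|R\rangle\}^{\otimes q}$. Average $H$ over the unitaries that fix $|0\rangle$. This does not change $g_j(H)$. Tensor powers commute with permutations, so the effect is to replace $G$ by its Haar average. Lemma 2.1, (11) and (12) now give
$$|g_j(H)|\le2\beta_j^j\Big(\frac{2j}R\Big)^{j-z}(1+\theta)^{-z}\le2\Big(\frac{2j\beta_j}R\Big)^jD^{5z}\le2\Big(\frac{4j\beta_j}R\Big)^j.$$
The last step uses $D^{5/k}\le2$. Summing over words,
$$\frac{|F^{(k)}(\theta)|}{k!}\le2M^{-k}\sum_{j=k}^{k^2}\Big(\frac{8kjM\beta_j}R\Big)^j.$$
For $j\le k^2$, the ratio in parentheses is at most $136\,k^4M\sqrt{n\ln D}/(\eta^2D)$, which is at most $1/4$ by (5). This proves (9) for invertible $X_0$.

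For general $X_0$, the invertible matrix $(1-t)X_0+t\mathbb 1$ satisfies the hypotheses of the lemma for every $t\in(0,1)$. Since $F^{(k)}(\theta)$ is a polynomial in $X_0$, letting $t\to0$ proves (9).

**Step 5: polynomial approximation.** Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k-1$. By (9),
$$|F(\theta)-P(\theta)|\le3\cdot4^{-k}\le3D^{-10}\qquad\text{for }\theta\in\mathcal I\cap[-1+D^{-4},\infty).$$
If $M\le1/2$, this set is all of $\mathcal I$. Otherwise, for any $\theta\in\mathcal I$, the point $\theta'=(1-D^{-4})\theta$ lies in it. By (1) and (4), $\mathrm d_\diamond(\mathcal M_X,\mathcal M_{X'})\le\|X-X'\|$ for admissible $X,X'$. Replacing the queries one at a time gives
$$|F(\theta)-F(\theta')|\le nMD^{-4}\le2D^{-2},$$
where we used $n\le D^2/M^2$. Thus $\theta\mapsto P((1-D^{-4})\theta)$ is the required polynomial. ∎

## 6 Separation

We now prove Proposition 3.4. Let $\mathbf X$ be as in Definition 3.1 with $\nu=\nu_e$. The matrix associated with $\nu_e^\kappa$ can be taken to be $\mathbb 1+\kappa(\mathbf X-\mathbb 1)$.

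Let $\varphi(x)$ be any of $x$, $|x-1|$, $x\log x$ and $1_{x\ne0}$. Each is bounded by $\mathrm{polylog}(d)$ on $[0,\Lambda k^2]$. By Hoeffding's inequality and Lemma 2.2, with probability $1-o(1)$, both $\varphi(\mathbf X)_A$ and $\varphi(\mathbf X)_B$ are within $o(1)$ in operator norm of
$$\big(c\,\mathbb E_{\nu_e}\varphi(\mathbf x)+\eta\,\varphi(1)\big)\mathbb 1.$$
Fix such an outcome $X$, and let $P$ be the projector onto its support. Then $\|X_A-\mathbb 1\|=o(1)$, so $\mathbb 1+\kappa(X-\mathbb 1)$ is admissible for every $\kappa\in(0,1]$. Moreover,
$$e=0:\qquad\big\||X-\mathbb 1|_A\big\|\le\eta+o(1),\qquad(X\log X)_A\preceq(\eta+o(1))\mathbb 1;\tag{13}$$
$$e=1:\qquad\operatorname{tr}P\le\|P_B\|\le2\eta+o(1).\tag{14}$$

### 6.1 Distance and rank

For $e=0$, equations (1), (4) and (13) give
$$\|\mathcal M_X-\mathcal D\|_\diamond\le c\,\big\||X-\mathbb 1|_A\big\|+\eta+\|\mathbb 1-cX_A\|\le3\eta+o(1).$$
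So $\mathrm d_\diamond(\mathcal M_X,\mathcal D)\le2\eta$. For $e=1$ and $\sigma=|0\rangle\langle0|$, equation (14) gives $\operatorname{rank}Z(X)\le\operatorname{rank}X+d\le3\eta d^2$. These are the distance and rank claims of part 1.

For part 2, take $\sigma=\mathbb 1/d$. Then
$$Z\big(\mathbb 1+\kappa(X-\mathbb 1)\big)=\mathbb 1+c\kappa Y,\qquad Y=X-X_A\otimes\mathbb 1.$$
The matrix $Y$ is traceless and is within $o(1)$ of $X-\mathbb 1$ in operator norm. For $e=0$, equations (1) and (13) bound the diamond distance from $\mathcal D$ by $\frac\kappa2(\eta+o(1))\le\kappa\eta$. For $e=1$, the trace distance of the Choi state from $\mathbb 1/D$ is at least
$$c\kappa\,\big|\operatorname{tr}[(\mathbb 1-P)Y]\big|\ge\kappa\big((1-\eta)(1-2\eta)-o(1)\big)\ge\kappa(1-3\eta).$$

### 6.2 Capacity and entropy

Here $\kappa=1$. Write $S(\alpha\|\alpha')=\operatorname{Tr}\alpha(\log\alpha-\log\alpha')$ for the relative entropy. It is jointly convex and homogeneous, and hence jointly subadditive on positive semidefinite operators.

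For a pure input $\psi$ on $A'A$, let $\rho=(\mathrm{id}\otimes\mathcal M_X)(\psi)$, and let $\psi_{A'}$ and $\psi_A$ be the reduced states of $\psi$. By [BSST02], $C_E(\mathcal M_X)$ is the maximum over $\psi$ of the mutual information
$$I(A';B)_\rho=\min_\tau S(\rho\,\|\,\psi_{A'}\otimes\tau),$$
where $\tau$ ranges over the states of $B$.

Suppose $e=0$. Write the spectral decomposition $X=\sum_ix_iP_i$, and put $\alpha_i=(\mathrm{id}\otimes\mathcal N_{P_i})(\psi)\succeq0$. Then $\sum_i\alpha_i=\psi_{A'}\otimes\mathbb 1/d$. By (4),
$$\rho=\sum_icx_i\alpha_i+\xi\otimes\sigma,\qquad\xi=\operatorname{Tr}_A[(\mathbb 1-cX_A)\psi],$$
and $0\preceq\xi\preceq2\eta\,\psi_{A'}$. Choose $\tau=c\,\mathbb 1/d+\eta\sigma$. Subadditivity, operator monotonicity of the logarithm, and (13) give
$$\begin{aligned}S(\rho\,\|\,\psi_{A'}\otimes\tau)&\le\sum_iS(cx_i\alpha_i\,\|\,c\alpha_i)+S(\xi\,\|\,\eta\psi_{A'})\\&\le c\operatorname{Tr}\big[\psi_A(X\log X)_A\big]+\operatorname{Tr}\xi\ \le\ 4\eta.\end{aligned}$$
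This holds for every $\psi$, so $C_E(\mathcal M_X)\le4\eta$. When $\sigma=\mathbb 1/d$ and $\psi$ is maximally entangled, it reads $\log D-S(\rho)\le4\eta$.

Suppose $e=1$, and let $\rho=Z(X)^{\mathsf T}/D$ be the Choi state. For every state $\tau$,
$$\operatorname{Tr}(P^{\mathsf T}\rho)\ge c\operatorname{tr}X\ge1-2\eta,\qquad\operatorname{Tr}\big[P^{\mathsf T}(\mathbb 1/d\otimes\tau)\big]\le\|P_B\|\le3\eta.$$
Data processing under the measurement $\{P^{\mathsf T},\mathbb 1-P^{\mathsf T}\}$ gives
$$S(\rho\,\|\,\mathbb 1/d\otimes\tau)\ge(1-2\eta)\log\frac1{3\eta}-1=\ell(\eta).$$
Minimizing over $\tau$ gives $C_E(\mathcal M_X)\ge\ell(\eta)$. Taking $\tau=\mathbb 1/d$ gives $S(\rho)\le\log D-\ell(\eta)$. This completes parts 1 and 3. ∎
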